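\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\tr}{\operatorname{trace}}

\begin{document}

\title{The entropic cost of correlations in anisotropic temperature fields:\\
log-concave states and convex traps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Degrees of freedom that are held at different temperatures, and driven by a common potential, tend to produce entropy when they are correlated. We ask how much they must produce. For overdamped Langevin systems in states of finite variance and Fisher information, we prove three lower bounds whose constants do not depend on the dimension. If the state is strongly log-concave, every potential produces entropy at a rate no smaller than an explicit constant times the total correlation between groups of coordinates at different temperatures. This constant is optimal for every choice of temperatures. For two groups and a state that is merely log-concave, the bound is proportional to the squared mutual information divided by the variance. Up to a logarithmic factor, the same bound holds without log-concavity when the potential is convex. A two-well example shows that both of the latter bounds fail when neither convexity assumption holds. As an application, following the direction of minimal entropy production from a Gaussian state removes the correlations between baths exponentially fast.
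\end{abstract}

\section{Introduction}

The parts of a machine cooperate by being correlated. In equilibrium such correlations cost nothing to keep, since an interaction potential holds them in place without any current. This changes when the parts are in contact with different heat baths, as in the Brownian gyrator \cite{FR}. The interaction that correlates a hot coordinate with a cold one then also carries heat between them.

For overdamped systems at a single temperature, minimal dissipation is described by optimal mass transport \cite{Aurell}. Movilla Miangolarra, Taghvaei and Georgiou \cite{MTG,MTG2} extended this description to anisotropic temperatures, where conservative forcing incurs a cost even when the state does not move. In \cite[Proposition~1]{MTG} they characterize, by a Poisson equation, the potential that makes the entropy production rate in a given state as small as possible. Here we ask what this smallest rate measures: \emph{does it control the information that hot and cold coordinates hold about each other?}

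Under convexity it does. In the simplest case the coordinates $X$ are at temperature $T_1$, the coordinates $Y$ are at temperature $T_2$, and the joint density satisfies $-\nabla^2\log\rho\ge aI$ with $a>0$. We show that, for every potential and in every dimension,
\begin{equation}\label{eq:intro}
\dot S_{\rm tot}\;\ge\;\frac{2ak_B^2}{\gamma}\,\frac{(T_1-T_2)^2}{T_1+T_2}\;I(X;Y),
\end{equation}
where $\gamma$ is the friction coefficient and $I(X;Y)$ the mutual information. The constant cannot be improved.

Earlier second laws for bipartite systems involve the \emph{flow} of information between subsystems \cite{AJM,HE}, whereas \eqref{eq:intro} involves the amount that is stored. The cost of holding a prescribed distribution through auxiliary transitions is treated in \cite{HZE}, and upper bounds for diffusions coupled to several baths appear in \cite{Dechant}. Closest in spirit is the work of Gopalakrishnan \cite{Gopal}, who bounds the steady entropy production of Gaussian fields with local bath couplings in terms of the range of their conditional mutual information. To our knowledge, no bound of the form \eqref{eq:intro} was available.

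Our proof follows the semigroup method of Bakry and \'Emery \cite{BGL}. Derivatives of mutual information along Gaussian channels are studied in \cite{WJ,LMW}, and mixed second derivatives are used in \cite{LMY} to compare strongly log-concave measures with products. Entropy production controls those derivatives only in a negative Sobolev norm. The new step is to evolve the potential together with the state, in such a way that the \emph{decrease} of entropy production controls them in $L^2$.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:state} treats log-concave states under arbitrary potentials, and Section~\ref{sec:trap} treats arbitrary states under convex potentials. Section~\ref{sec:gauss} uses Gaussian states to establish optimality of the constant and to follow the direction of minimal entropy production in time.

\section{Entropy production and correlations}\label{sec:model}

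\subsection{The model}
We use units with $k_B=\gamma=1$; to restore them, multiply every lower bound on entropy production by $k_B^2/\gamma$. The dynamics on $\mathbb R^n$ are
\[
dZ_t=-\nabla U(t,Z_t)\,dt+\sqrt{2T}\,dB_t,\qquad T={\rm diag}(T_1,\dots,T_n)>0 .
\]
Potentials are $C^1$ in space. We write $\rho=e^{-V}$ for a probability density, $\langle\cdot\rangle$ for the average under $\rho$, $V_{kl}=\partial_k\partial_lV$, and $\|w\|_H^2=w'Hw$. A \emph{state} is a density with finite variance and Fisher information,
\[
s^2=\langle\|x-\langle x\rangle\|^2\rangle,\qquad
F=\sum_kF_k,\qquad F_k=4\int(\partial_k\sqrt\rho)^2dx=\langle(\partial_kV)^2\rangle .
\]
The density evolves by $\partial_t\rho+\nabla\cdot(\rho v)=0$. The velocity field and the entropy production rate are \cite{MTG}
\begin{equation}\label{eq:sigma}
v=T\nabla V-\nabla U,\qquad \dot S_{\rm tot}=\sigma(\rho,U):=\langle\|v\|^2_{T^{-1}}\rangle .
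\end{equation}
Our bounds concern a single instant and do not require stationarity. If $U$ is smooth with bounded first and second derivatives, integration by parts gives
\begin{equation}\label{eq:expand}
\sigma(\rho,U)=\sum_kT_kF_k+\big\langle\|\nabla U\|^2_{T^{-1}}-2\Delta U\big\rangle .
\end{equation}

\subsection{Correlations between baths}
Partition the coordinates into $m\ge2$ groups $G$, and write $k\nsim l$ when $k$ and $l$ lie in different groups. We require $T_k\neq T_l$ whenever $k\nsim l$. Temperatures may vary within a group. Set
\[
\Theta=\min_{k\nsim l}\frac{(T_k-T_l)^2}{T_k+T_l}.
\]
Let $\rho_G$ be the marginals and $S(\rho)=\langle V\rangle$ the entropy. The \emph{total correlation}
\[
\I(\rho)=\sum_GS(\rho_G)-S(\rho)
\]
is the relative entropy of $\rho$ with respect to $\prod_G\rho_G$, and no other product over the groups gives a smaller value. It is finite on states and lower semicontinuous under weak convergence. For two groups we write $Z=(X,Y)\sim\rho$, and then $\I=I(X;Y)$.

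The link between $\sigma$ and $\I$ is that no potential can alter the curl of $v$. For smooth $V$ and $U$,
\begin{equation}\label{eq:curl}
\partial_lv_k-\partial_kv_l=(T_k-T_l)V_{kl}.
\end{equation}
Thus a smooth positive state with $\sigma=0$ has $\I=0$. We seek a quantitative form of this implication.

\subsection{Gaussian smoothing}
Throughout, $N$ denotes an independent standard Gaussian vector. We use two standard facts: convolution does not increase $F_k$, and \cite{CT}
\begin{equation}\label{eq:channel}
I(Z;Z+\sqrt r\,N)\le s^2/(2r).
\end{equation}

Call a function \emph{tame} if it is smooth and grows at most polynomially, together with all its spatial derivatives. Call a density \emph{regular} if $V$ is smooth, its derivatives of every order $\ge2$ are bounded, and $\rho\le Ce^{-c\|x\|^2}$ for some $c,C>0$. For families, these bounds are to hold uniformly on compact sets of parameters. They justify all the integrations by parts below.

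Suppose that $Z$ is compactly supported or strongly log-concave, and that $E_1,E_2$ are positive diagonal matrices. Then $E_1Z+E_2N$ has a regular density. Indeed, up to a quadratic term, $-V(x)$ is a logarithmic Laplace transform. Its derivatives of order $\ge2$ are constant multiples of cumulants of $Z$ given $E_1Z+E_2N=x$. These conditional laws have a common compact support, or are strongly log-concave uniformly in $x$, so their centered moments are bounded. The Gaussian tail is inherited from $Z$ and $N$.

We smooth states in an auxiliary time $\tau$, which is unrelated to physical time.

\begin{lemma}\label{lem}
Let $D={\rm diag}(d_k)\ge0$, let $A\ge0$ be diagonal, and let regular densities $\rho_\tau$ solve $\partial_\tau\rho=\nabla\cdot(D\nabla\rho+\rho Ax)$. Define
\[
\cL\varphi=\tr(D\nabla^2\varphi)+(Ax-2D\nabla V)'\nabla\varphi,
\]
acting on vectors componentwise. Then, whenever $\varphi$ and $\partial_\tau\varphi$ are tame,
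\begin{align}
(\partial_\tau-\cL)\nabla V&=A\nabla V,\label{eq:score}\\
\tfrac{d}{d\tau}\langle\varphi^2\rangle&=2\big\langle\varphi\,(\partial_\tau-\cL)\varphi-\|\nabla\varphi\|_D^2\big\rangle,\label{eq:square}\\
\tfrac{d}{d\tau}S&=\textstyle\sum_kd_kF_k-\tr A.\label{eq:debruijn}
\end{align}
\end{lemma}

\begin{proof}
The equation for $\rho$ reads
\[
\partial_\tau V=\tr(D\nabla^2V)-\|\nabla V\|_D^2+x'A\nabla V-\tr A,
\]
and its gradient is \eqref{eq:score}. For tame $\psi$ we have $\langle\nabla V'D\nabla\psi\rangle=\langle\tr(D\nabla^2\psi)\rangle$, so
\[
\tfrac d{d\tau}\langle\psi\rangle=\langle\partial_\tau\psi+\tr(D\nabla^2\psi)-x'A\nabla\psi\rangle=\langle(\partial_\tau-\cL)\psi\rangle .
\]
The choices $\psi=\varphi^2$ and $\psi=V$ give \eqref{eq:square} and \eqref{eq:debruijn}.
\end{proof}

\section{Cost of correlations in log-concave states}\label{sec:state}

\subsection{The sharp bound}
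We need two classical facts about a density $e^{-W}$ \cite{BL}. By Pr\'ekopa's theorem, if $W-\|x\|^2/2$ is convex, then the marginal on any subspace has the same property. By the Brascamp--Lieb inequality, if $\nabla^2W\ge H>0$ for a constant matrix $H$, then ${\rm Var}(\varphi)\le\mathbb E\|\nabla\varphi\|^2_{H^{-1}}$.

\begin{prop}\label{prop:main}
Let $\rho=e^{-V}$ be a state such that $V-\frac12\sum_ka_kx_k^2$ is convex, with all $a_k>0$. Then, for every potential $U$,
\begin{equation}\label{eq:main}
\sigma(\rho,U)\ge\lambda\,\I(\rho),\qquad
\lambda=\min_{k\nsim l}\frac{2(T_k-T_l)^2}{T_k/a_k+T_l/a_l}.
\end{equation}
For every choice of the temperatures, the $a_k$ and the groups, $\lambda$ is the largest constant with this property.
\end{prop}

\begin{proof}
Optimality is shown in Section~\ref{sec:sharp}. Here we prove the inequality.

\emph{Step 1: reductions.} We may assume $\sigma<\infty$, so that $\nabla U\in L^2(\rho)$. Replace $U$ by $R\tanh(U/R)$, multiply by a slowly varying cutoff, and mollify. This approximates $\nabla U$ in $L^2(\rho)$, so we may assume $U\in C_c^\infty$.

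For the rest of the proof we use the coordinates $T^{1/2}x$, which we again call $x$. This leaves $\I$ unchanged. In the new coordinates
\[
\sigma=\langle\|v\|^2\rangle,\qquad v=T\nabla V-\nabla U,
\]
and $V-\frac12x'Ax$ is convex, where $A={\rm diag}(\alpha_k)$ and $\alpha_k=a_k/T_k$.

For $Z\sim\rho$ and $\tau>0$, let $\rho_\tau$ be the density of
\[
Z^\tau=e^{-\tau A}Z+C_\tau^{1/2}N,\qquad C_\tau=A^{-1}(I-e^{-2\tau A}).
\]
Lemma~\ref{lem} applies, with $D=I$, to $\rho_\tau$ and to each of its group marginals. The vector $A^{1/2}Z^\tau$ is the image of $(A^{1/2}Z,N)$ under a matrix with orthonormal rows. Hence Pr\'ekopa's theorem gives
\begin{equation}\label{eq:convex}
\nabla^2V_\tau\ge A .
\end{equation}
Comparing $\rho_\tau$ with the product $\mathcal N(0,C_\tau)$ and using convexity of relative entropy, we also get
\begin{equation}\label{eq:limit}
\I(\rho_\tau)\le\tfrac12\mathbb E\|C_\tau^{-1/2}e^{-\tau A}Z\|^2\longrightarrow0\qquad(\tau\to\infty).
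\end{equation}

\emph{Step 2: decay of entropy production.} Fix $\varepsilon>0$. For $\tau\ge\varepsilon$, evolve the potential by the linear equation
\begin{equation}\label{eq:U}
(\partial_\tau-\cL)U_\tau=\|\nabla V_\tau\|_T^2,\qquad U_\varepsilon=U .
\end{equation}
The source is tame, and the drift of $\cL$ has bounded derivatives of every order $\ge1$. The derivatives of the associated stochastic flow therefore have bounded moments \cite{Kunita}, and the Feynman--Kac formula gives a tame solution. We now drop the subscript $\tau$. The gradient of \eqref{eq:U} is
\[
(\partial_\tau-\cL)\nabla U=(A-2\nabla^2V)\nabla U+2\nabla^2V\,T\nabla V=A\nabla U+2\nabla^2V\,v .
\]
Subtract this from $T$ times \eqref{eq:score}. Since $T$ and $A$ commute, we obtain a closed equation for the velocity,
\[
(\partial_\tau-\cL)v=(A-2\nabla^2V)v .
\]
By \eqref{eq:square}, with all double sums taken over ordered pairs,
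\begin{equation}\label{eq:dsigma}
\frac{d\sigma}{d\tau}=-2\Big\langle\sum_{k,l}(\partial_lv_k)^2+v'\nabla^2Vv\Big\rangle-2\big\langle v'(\nabla^2V-A)v\big\rangle .
\end{equation}
Put $\xi=v'\nabla V-\nabla\cdot v$. Two integrations by parts give the Bochner identity
\[
\langle\xi^2\rangle=\langle v'\nabla\xi\rangle=\Big\langle v'\nabla^2Vv+\sum_{k,l}\partial_lv_k\,\partial_kv_l\Big\rangle ,
\]
while \eqref{eq:curl} gives
\[
\sum_{k,l}(\partial_lv_k)^2-\sum_{k,l}\partial_lv_k\,\partial_kv_l=\frac12\sum_{k,l}(T_k-T_l)^2V_{kl}^2 .
\]
Substituting both into \eqref{eq:dsigma} yields the exact formula
\begin{equation}\label{eq:key}
-\frac{d\sigma}{d\tau}=\sum_{k,l}(T_k-T_l)^2\langle V_{kl}^2\rangle+2\langle\xi^2\rangle+2\big\langle v'(\nabla^2V-A)v\big\rangle .
\end{equation}
The last term is nonnegative by \eqref{eq:convex}.

\emph{Step 3: decay of correlations.} For $k\in G$ we have $-\partial_k\log\rho_G=\mathbb E[\partial_kV\mid x_G]$. Applying \eqref{eq:debruijn} to $\rho$ and its marginals therefore gives
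\[
-\frac{d\I}{d\tau}=\sum_G\sum_{k\in G}\big\langle{\rm Var}(\partial_kV\mid x_G)\big\rangle .
\]
By \eqref{eq:convex}, the Brascamp--Lieb inequality applies to the conditional density given $x_G$, with $H={\rm diag}(\alpha_l)_{l\notin G}$. Hence
\begin{equation}\label{eq:dI}
-\frac{d\I}{d\tau}\le\sum_{k\nsim l}\frac{\langle V_{kl}^2\rangle}{\alpha_l}
=\sum_{k\nsim l}\frac12\Big(\frac1{\alpha_k}+\frac1{\alpha_l}\Big)\langle V_{kl}^2\rangle
\le\frac1\lambda\sum_{k,l}(T_k-T_l)^2\langle V_{kl}^2\rangle .
\end{equation}

\emph{Step 4: comparison.} By \eqref{eq:key} and \eqref{eq:dI}, the quantity $\sigma-\lambda\I$ is nonincreasing in $\tau$. Its limit is nonnegative by \eqref{eq:limit}. Thus $\sigma(\rho_\varepsilon,U)\ge\lambda\I(\rho_\varepsilon)$.

As $\varepsilon\to0$, $\rho_\varepsilon$ converges weakly to $\rho$, and $F_k(\rho_\varepsilon)\le e^{2\alpha_k\varepsilon}F_k(\rho)$. Both statements are unchanged on returning to the original coordinates. So \eqref{eq:expand} gives $\limsup\sigma(\rho_\varepsilon,U)\le\sigma(\rho,U)$, and lower semicontinuity of $\I$ completes the proof.
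\end{proof}

\begin{remark}
If all $a_k=a$, then $\lambda=2a\Theta$, which gives \eqref{eq:intro}. In a steady state between two baths $T_1>T_2$, the heat current $\dot Q$ satisfies $\sigma=\dot Q\,(1/T_2-1/T_1)$. When this state has $\nabla^2V\ge aI$, it follows that
\[
\frac{\dot Q}{T_1-T_2}\ge\frac{2aT_1T_2}{T_1+T_2}\,I(X;Y).
\]
Stored information thus sets a floor on the thermal conductance.
\end{remark}

\begin{remark}
For two groups, Proposition~\ref{prop:main} has a form that does not mention temperature. Let $\nabla^2V\ge{\rm diag}(a_1I,a_2I)$, and split $\log\rho=f+g$ in any way into $C^1$ functions of $(x,y)$. The potential $U=T_1V+(T_1-T_2)f$ gives $v=(T_1-T_2)(-\nabla_xf,\nabla_yg)$. Optimizing \eqref{eq:main} over $T_1\ne T_2$ yields
\[
\sqrt{2I(X;Y)}\le a_1^{-1/2}\|\nabla_xf\|_{L^2(\rho)}+a_2^{-1/2}\|\nabla_yg\|_{L^2(\rho)} .
\]
When $g$ is the logarithm of the marginal of $X$, this is the known consequence of the logarithmic Sobolev inequality for mutual information (cf.\ \cite{LMW}). The general form needs only one partial gradient of each piece, and requires no bound on $\nabla_yf$ or $\nabla_xg$.
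\end{remark}

\subsection{Without uniform convexity}
Conditioning on a noisy observation makes a log-concave state strongly log-concave. This is the idea behind Eldan's stochastic localization \cite{Eldan}. It suits the present problem because the conditioning can be absorbed into the potential.

\begin{prop}\label{prop:lc}
For two groups, every log-concave state and every potential satisfy
\[
\sigma(\rho,U)\ge\Theta\,\I^2/s^2 .
\]
\end{prop}

\begin{proof}
Let $a>0$ and $W=Z+a^{-1/2}N$. Given $W=w$, the vector $Z$ has density $\rho^w\propto\rho\,e^{-a\|x-w\|^2/2}$. This is a state to which Proposition~\ref{prop:main} applies with all $a_k=a$. With $U^w=U+\frac a2\|x-w\|_T^2$, the pair $(\rho^w,U^w)$ has the same velocity field as $(\rho,U)$. Averaging \eqref{eq:main} over $w$ therefore gives $\sigma(\rho,U)\ge2a\Theta\,I(X;Y\mid W)$. By the chain rule and \eqref{eq:channel},
\[
\I\le I(X;Y\mid W)+I(Z;W)\le\frac{\sigma}{2a\Theta}+\frac{as^2}2 .
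\]
Minimizing over $a$ gives the claim.
\end{proof}

\section{Cost of correlations in convex traps}\label{sec:trap}

A controller chooses the potential and may know little about the state. We now move the convexity assumption to the potential, at the price of a logarithm.

\begin{prop}\label{prop:trap}
For two groups, let $U$ be convex and let $\rho$ be any state with $\I>0$. Then $\I^2\le Fs^2$, and
\[
\sigma(\rho,U)\ge\frac{\Theta\,\I^2}{4s^2\log(4Fs^2/\I^2)} .
\]
\end{prop}

\begin{proof}
We show that, if $\sigma<\infty$, then for all $0<\varepsilon\le L$,
\begin{equation}\label{eq:linear}
\I\le\frac{2L\sigma}{\Theta}\log\frac L\varepsilon+\frac{s^2}{4L}+\varepsilon F .
\end{equation}
Taking $U=0$ and $\varepsilon=L=s/(2\sqrt F)$ gives $\I^2\le Fs^2$. The choice $L=s^2/\I$, $\varepsilon=\I/(4F)$ is then admissible and gives the stated bound.

\emph{Step 1: reductions.} For large $R$, the function $\inf_y\{U(y)+R\|x-y\|\}$ is convex and $R$-Lipschitz, and it equals $U$ wherever $\|\nabla U\|\le R$. Its gradient converges to $\nabla U$ in $L^2(\rho)$ by dominated convergence. After mollifying it, we may assume that $U$ is convex and smooth, with bounded derivatives of every order $\ge1$.

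Next multiply $\sqrt\rho$ by a slowly varying cutoff and normalize. Then convolve the resulting density with a narrow Gaussian. Along such approximations $s^2$ converges, the upper limits of $F_k$ and of \eqref{eq:expand} do not exceed their original values, and $\I$ is lower semicontinuous. So we may assume that $\rho$ is a compactly supported density convolved with a Gaussian.

For $p,q\ge0$, let $\rho_{p,q}$ be the regular density of $(X+\sqrt{2p}\,N_1,\,Y+\sqrt{2q}\,N_2)$. Define
\[
M(p,q)=\I(\rho_{p,q}),\qquad g(p,q)=\sum_{k\in G_1,\,l\in G_2}\langle V_{kl}^2\rangle ,
\]
where $V$ and the average refer to $\rho_{p,q}$.

\emph{Step 2: an estimate along rays.} Fix $\theta\in(0,1)$. Apply Lemma~\ref{lem} to $\rho_{\theta\tau,(1-\theta)\tau}$, with $A=0$, $d_k=\theta$ on $G_1$ and $d_k=1-\theta$ on $G_2$. Put $H=DT^{-1}$. This time we evolve the potential by a Hamilton--Jacobi equation,
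\[
\partial_\tau U_\tau=\tr(D\nabla^2U_\tau)-\|\nabla U_\tau\|_H^2,\qquad U_0=U .
\]
The maximum principle bounds $\nabla U_\tau$. Duhamel's formula then gives a global smooth solution whose derivatives of every order $\ge1$ are bounded on compact time intervals. The verification theorem of stochastic control \cite{FS} represents it as
\[
U_\tau(x)=\inf_u\mathbb E\Big[U\Big(x+\int_0^\tau u_r\,dr+\sqrt{2D}\,B_\tau\Big)+\frac14\int_0^\tau\|u_r\|^2_{H^{-1}}dr\Big],
\]
where $u$ ranges over square-integrable adapted controls. The expectation is jointly convex in $(x,u)$, so $U_\tau$ is convex.

Differentiating the equation gives $(\partial_\tau-\cL)\nabla U=2\nabla^2U\,Hv$. By \eqref{eq:score}, $(\partial_\tau-\cL)v=-2\nabla^2U\,Hv$. Hence \eqref{eq:square} gives
\[
\frac d{d\tau}\langle\|v\|_H^2\rangle=-2\sum_{k,l}\frac{d_kd_l}{T_k}\langle(\partial_lv_k)^2\rangle-4\langle(Hv)'\nabla^2U\,Hv\rangle .
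\]
For $k\nsim l$, the Cauchy--Schwarz inequality and \eqref{eq:curl} give
\[
\frac{(\partial_lv_k)^2}{T_k}+\frac{(\partial_kv_l)^2}{T_l}\ge\frac{(\partial_lv_k-\partial_kv_l)^2}{T_k+T_l}\ge\Theta V_{kl}^2 .
\]
Thus $\frac d{d\tau}\langle\|v\|_H^2\rangle\le-2\theta(1-\theta)\Theta g$. Let $\sigma=\sigma_1+\sigma_2$ be the split of \eqref{eq:sigma} between the two groups at $\tau=0$. The initial value of $\langle\|v\|_H^2\rangle$ is $\theta\sigma_1+(1-\theta)\sigma_2$, and so
\begin{equation}\label{eq:ray}
\int_0^\infty g(\theta\tau,(1-\theta)\tau)\,d\tau\le\frac1{2\Theta}\Big(\frac{\sigma_1}{1-\theta}+\frac{\sigma_2}\theta\Big).
\end{equation}

\emph{Step 3: integration over rays.} By \eqref{eq:debruijn},
\[
\partial_pM=F(X+\sqrt{2p}\,N_1)-\sum_{k\in G_1}F_k(\rho_{p,q}),
\]
and similarly for $\partial_qM$. It follows that $\I\le M(\varepsilon,\varepsilon)+\varepsilon F$. Differentiating in $q$, using \eqref{eq:score} and \eqref{eq:square} with $\varphi=\partial_kV$, gives $\partial_q\partial_pM=2g$. Therefore
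\[
M(\varepsilon,\varepsilon)=M(\varepsilon,L)+M(L,\varepsilon)-M(L,L)+2\iint_{[\varepsilon,L]^2}g\,dp\,dq .
\]
By data processing and \eqref{eq:channel}, $M(\varepsilon,L)+M(L,\varepsilon)\le s^2/(4L)$. In the integral, substitute $(p,q)=(\theta\tau,(1-\theta)\tau)$. The Jacobian is $\tau\le2L$, and $\theta$ lies between $\varepsilon/(\varepsilon+L)$ and $L/(\varepsilon+L)$. Over this interval both $1/\theta$ and $1/(1-\theta)$ integrate to $\log(L/\varepsilon)$. By \eqref{eq:ray}, the last term is at most $(2L\sigma/\Theta)\log(L/\varepsilon)$. This proves \eqref{eq:linear}.
\end{proof}

\begin{remark}
Neither Proposition~\ref{prop:lc} nor Proposition~\ref{prop:trap} holds without its convexity assumption. Let $n=2$, $e=(1,1)'$, and
\[
\rho=\tfrac12\mathcal N(Re,I)+\tfrac12\mathcal N(-Re,I),\qquad U=\tfrac12x'Tx-\log\cosh(R\,e'Tx).
\]
Then $v=R\,[\tanh(R\,e'Tx)-\tanh(R\,e'x)]\,Te$. On the two discs $\|x\mp Re\|\le R/2$ the bracket is exponentially small in $R^2$, and their complement has mass at most $\exp(-R^2/8)$. Hence $\sigma=O(\exp(-cR^2))$ as $R\to\infty$, for some $c>0$. Meanwhile $\I\to\log2$, $s^2=2+2R^2$ and $F\le2$.
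\end{remark}

\section{Gaussian states and quadratic potentials}\label{sec:gauss}

Let $\rho=\mathcal N(0,\Sigma)$ and $P=\Sigma^{-1}$. Following \cite{MTG}, take $U=\frac12x'Kx$, where $K$ is the unique symmetric solution of the Lyapunov equation
\begin{equation}\label{eq:lyap}
T^{-1}K\Sigma+\Sigma KT^{-1}=2I .
\end{equation}
This equation says that $\Omega=I-T^{-1}K\Sigma$ is skew-symmetric. Then $v=T\Omega Px$, and $\rho T^{-1}v=-\Omega\nabla\rho$ is divergence-free. So $v$ is orthogonal to all gradients in the inner product of \eqref{eq:sigma}, and $U$ minimizes $\sigma(\rho,\cdot)$ among all potentials.

\subsection{Optimality of the constant}\label{sec:sharp}
First let $n=2$, and let $P$ have diagonal entries $p_1,p_2$ and off-diagonal entry $c$. Symmetry of $K=T(I-\Omega)P$ gives $\Omega_{12}=(T_1-T_2)c/(T_1p_2+T_2p_1)$. Consequently
\[
\sigma=\tr(T\Omega P\Omega')=\frac{(T_1-T_2)^2c^2}{T_1p_2+T_2p_1},\qquad
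\I=-\frac12\log\Big(1-\frac{c^2}{p_1p_2}\Big).
\]
Choose $c>0$ and $p_k=a_k+c$, so that $P\ge{\rm diag}(a_1,a_2)$. As $c\to0$,
\[
\frac\sigma\I\longrightarrow\frac{2(T_1-T_2)^2}{T_1/a_1+T_2/a_2}.
\]
For general $n$, use this construction on a pair $k\nsim l$ that attains the minimum in \eqref{eq:main}. Give every other coordinate $i$ an independent law $\mathcal N(0,1/a_i)$ and the potential $T_ia_ix_i^2/2$. These coordinates contribute to neither $\sigma$ nor $\I$. This completes the proof of Proposition~\ref{prop:main}.

\subsection{Following the direction of minimal entropy production}
Equation \eqref{eq:lyap} selects a direction of motion at each Gaussian state. Proposition~\ref{prop:main} shows where this direction leads.

\begin{prop}\label{prop:flow}
Let each of the $m$ groups consist of all the coordinates at one temperature. Start from $\mathcal N(0,\Sigma_0)$ with $\Sigma_0>0$, and apply at each instant the potential given by \eqref{eq:lyap}. Then the covariance is defined and positive definite for all $t\ge0$, its diagonal blocks $\Sigma_G$ are constant, and
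\[
\I(\rho_t)\le e^{-\lambda t}\I(\rho_0),\qquad\int_0^\infty\dot S_{\rm tot}\,dt=\I(\rho_0).
\]
Here $\lambda$ is given by \eqref{eq:main}, with $1/a_k$ equal to $m$ times the largest eigenvalue of $\Sigma_G$ for $k\in G$.
\end{prop}

\begin{proof}
The covariance obeys
\[
\dot\Sigma=2T-K\Sigma-\Sigma K=T\Omega-\Omega T .
\]
The right side is smooth on the positive definite cone, and its diagonal blocks vanish. Since $T\Omega P=TP-K$ and $\tr(\Omega K)=0$,
\[
\sigma=\tr\big(\Omega(PT-K)\big)=\tr(T\Omega P)=\tfrac12\tr(P\dot\Sigma)=\tfrac12\tfrac d{dt}\log\det\Sigma=-\tfrac d{dt}\I .
\]
By Cauchy--Schwarz, $\Sigma$ is at most $m$ times its block-diagonal part. As $\det\Sigma$ is nondecreasing, $\Sigma$ stays in a compact subset of the cone, and the solution is global. The same upper bound gives $P\ge{\rm diag}(a_k)$. Proposition~\ref{prop:main} then yields $\frac d{dt}\I\le-\lambda\I$, and both assertions follow by integration.
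\end{proof}

\section{Conclusions}

Under convexity, the entropy production that conservative control cannot remove accounts for the correlations between heat baths. For strongly log-concave states it is at least proportional to the total correlation, and we have determined the best constant. For two groups, weaker bounds hold in all log-concave states and in all convex traps, while a two-well potential can evade them. We do not know whether the logarithm in Proposition~\ref{prop:trap} is necessary. It also remains open whether the direction of minimal entropy production can be followed for all time from a general non-Gaussian state.

\end{document}
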